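# Asymptotic uniformity of loop removal for regular LDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short loops can be removed from a random regular low density parity check code by random swaps of links, as proposed by van Mourik and Kabashima. We determine which ensemble this produces when loops of equal length are treated in random order, and a swap is undone if it creates a loop no longer than the one being removed. Let the degrees $c,d$ be fixed, let $b=(c-1)(d-1)$, and remove all loops with fewer than $\ell$ bits from a code of length $N$. If $b^\ell\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$, the output is within total variation distance $(\log N)^{O(1)}b^\ell/N$ of the uniform ensemble without such loops. For fixed $\ell$ we also estimate the probability of every individual code, and show that the polynomial error probability of the uniform ensemble is reproduced with its prefactor.

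## I. Introduction

At low noise, the average block error probability of a regular low density parity check (LDPC) ensemble is governed by rare poor codes, and decays only polynomially in the code length $N$ [1,2]. Van Mourik and Kabashima [3] traced these codes to small diagrams in the bipartite graph. They studied their contribution in the ensemble that is uniform on all graphs without loops shorter than $\ell$. They also gave an algorithm for reaching such graphs: draw a random graph, and break each short loop by swapping one of its links with a random link. A related method appears in [4].

The calculations concern the uniform ensemble, but nothing in the algorithm enforces uniformity. A graph is favoured according to the number of ways in which it can be reached. With $b=(c-1)(d-1)$, the number of swaps is of order $b^\ell/\ell$. Once $b^\ell\gg\sqrt N$, loops overlap and swaps interfere with each other. A bias of relative size $N^{-1/2}$ per swap, the usual size of a fluctuation, would then accumulate to a large one. Which ensemble does the algorithm produce?

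The closest earlier result is due to Janson [5]. Under moment conditions on the degrees, he showed that removing self-loops and double edges from the configuration model by random swaps gives an asymptotically uniform simple graph. There the number of swaps is bounded in probability. McKay and Wormald [6] had obtained exactly uniform simple graphs by adding rejection steps.

For longer cycles, McKay, Wormald and Wysocka [7] counted $d$-regular graphs of order $n$ and girth above $g$ when $(d-1)^{2g-1}=o(n)$, which is the square root range just mentioned. Bayati, Montanari and Saberi [8] generated asymptotically uniform sparse graphs of fixed girth, and left the analysis for prescribed degrees open. Linial and Simkin [9] showed that a random greedy process reaches girth $(1-\varepsilon)\log_{d-1}n$, essentially the Erdős–Sachs bound [10], but did not determine its distribution.

Here we show that loop removal, in the form specified in section II, is asymptotically uniform throughout the range $b^\ell\le N^{1-\varepsilon}$ for fixed degrees. We write the logarithm of the bias as a sum over connected diagrams. This sum can be large, but it is almost the same for almost all graphs, because small trees occur equally often in all regular graphs of large girth.

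The sections are arranged as follows:

- Section II specifies the algorithm and states the results.
- Section III sets up the diagrams and their power counting.
- Section IV solves the master equation of the algorithm approximately.
- Section V bounds the fluctuations of the solution.
- Section VI treats the polynomial error probability, and section VII is a summary.
- Two technical estimates are proved in appendices A and B.

## II. Code ensembles, loop removal and main results

### A. Code ensembles

Fix $c\ge2$ and $d\ge3$. There are $N$ bits with $c$ arcs each and $L=cN/d$ checks with $d$ arcs each. Bits and checks are called *nodes*, and $M=cN$.

A *configuration* $G$ is a bijection from bit arcs to check arcs. Each matched pair is a *link*, which we name after its bit arc. An *$l$-loop*, or loop of length $l$, is a cycle through $l$ bits and $l$ checks, so it has $2l$ links.

Let $\Omega_\ell$ be the set of configurations with no loop of length less than $\ell$, and let $\mu_\ell$ be the uniform distribution on it. This is the MLL-$\ell$ ensemble of [3]. It is invariant under *relabellings*, which permute the bits, the checks and the arcs at each node.

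A *swap* is an ordered pair $\tau=(x,x')$ of distinct links. The configuration $G\tau$ is obtained by exchanging their check arcs. We write $\nabla_\tau f(G)=f(G\tau)-f(G)$.

### B. The algorithm

Draw $G$ from $\mu_1$. For $l=1,\dots,\ell-1$, perform *stage $l$*, which repeats the following while an $l$-loop remains:

1. Choose an $l$-loop uniformly.
2. Choose a link $x$ on it and any other link $x'$, both uniformly, and put $\tau=(x,x')$.
3. If $x$ or $x'$ lies on a loop of length at most $l$ in $G\tau$, reject $\tau$ and return to step 2. Otherwise replace $G$ by $G\tau$.

This is the procedure of [3] with two details fixed. Loops are taken in random order, and step 3 tests the two new links, where [3] tests the two bits that carry them. Let $\pi_\ell$ be the distribution of the output.

### C. Results

**Theorem 1.** *For every $c\ge2$, $d\ge3$ and $\varepsilon>0$ there is a constant $K$ with the following property. If $N$ is large enough and $b^\ell\le N^{1-\varepsilon}$, then the algorithm terminates almost surely, and*
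$$d_{TV}(\pi_\ell,\mu_\ell)\le(\log N)^K\,\frac{b^\ell}{N}.$$

For $c=2$ the bits are the edges of a $d$-regular graph on the checks. The theorem therefore also covers ordinary $d$-regular graphs of girth up to $(1-\varepsilon)\log_{d-1}N$.

Total variation distance does not control the rare codes behind the polynomial error probability. For these we have a pointwise statement.

**Theorem 2.** *Fix $c\ge2$, $d\ge3$ and $\ell$, and let $Z(G)$ be the number of loops of length at most $4\ell$. As $N\to\infty$, uniformly over $G\in\Omega_\ell$,*
$$\pi_\ell(G)=\mu_\ell(G)\exp\Big(O\Big(\frac{1+Z(G)}{N}\Big)\Big).$$
*Consequently, for every function $0\le P\le1$ of the code and every fixed $A$,*
$$E_{\pi_\ell}P=\big(1+O(N^{-1/2})\big)E_{\mu_\ell}P+O(N^{-A}).$$

In particular $P$ may be the block error probability of any decoder on any channel.

## III. Diagrams and power counting

Until section VI we consider a single stage $l$, and assume $\varepsilon<1/2$. Put
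$$\Lambda=b^l,\qquad \eta=\Lambda/M,\qquad\text{so that}\quad M^{-1}\le\eta\le M^{-\varepsilon},\quad l=O(\log M).$$
A loop is *short* if its length is at most $l$. Constants and *bounded* quantities do not depend on $M$ or $l$. We write $u\lesssim v$ if $u\le(\log M)^Kv$ for a constant $K$ and all large $M$.

### A. The probability of a diagram

Two links are *close* if a path of at most $2l-1$ links joins an end of one to an end of the other. Each link is close to $O(\Lambda)$ others.

**Lemma 1.** *Permute the check arcs of some links of $G\in\Omega_l$. If one of these links, $u$, is close to none of the others, then no new link containing an arc of $u$ lies on a short loop.*

*Proof.* Follow such a loop from that arc, along unchanged links, to the next new link. As $u$ is close to none of the others, we arrive at the other arc of $u$. Since $G\in\Omega_l$, this takes at least $2l-1$ links. The loop also contains two new links, so it is not short. ∎

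Thus a trial is rejected with probability $O(\eta)$. An accepted swap destroys an $l$-loop and creates no short loop, so the algorithm terminates.

Call a distribution *spread* if every prescribed set of $k\le\log^2M$ links is present with probability at most $2M^{-k}$. The usual switching argument [6,7] gives a criterion.

**Lemma 2.** *A distribution $\rho$ on $\Omega_l$ is spread if $\rho(G\tau)\ge(1-M^{-\varepsilon/2})\rho(G)$ whenever the links of $\tau$ are not close in $G$.*

*Proof.* Let $W$ be a set of links and $x\in W$. In each $G\supset W$, swap $x$ with any of the $M-O(\Lambda)-|W|$ links that lie outside $W$ and are not close to $x$. The result contains $W-x$, and it determines $G$ and the swap. Hence
$$\rho(W\subset G)\le(1+O(M^{-\varepsilon/2}))M^{-1}\rho(W-x\subset G).$$
Now iterate. ∎

A *diagram* $H$ is a bipartite graph of bits and checks, with degrees at most $c$ and $d$ respectively. It has $|H|$ links, and $\operatorname{rk}H$ is the dimension of its cycle space over $\mathbb F_2$. Let $Y_H(G)$ count its embeddings in $G$. As in [3], we give it the weight
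$$\bar Y_H=M^{-|H|}\prod_{\text{bits }v}N\,(c)_{\deg v}\prod_{\text{checks }a}L\,(d)_{\deg a},$$
where $(c)_i=c!/(c-i)!$.

Call $H$ *small* if it has $O(\log M)$ links and a bounded number of nodes of degree other than 2. The number of connected small diagrams is $\lesssim1$. For small $H$ with $j$ components, under a spread distribution,
$$EY_H\le2\bar Y_H,\qquad \bar Y_H=\Theta\big(b^{|H|/2}M^{\,j-\operatorname{rk}H}\big).\tag{1}$$

Call $G$ *$n$-tame* if any two nodes are joined by at most $n$ paths of at most $2l$ links.

**Lemma 3.** *For every $A$ there is a constant $n$ such that, under every spread distribution, $G$ is $n$-tame with probability at least $1-M^{-A}$.*

*Proof.* More than $2^i$ paths with the same ends have a union of rank above $i$. Start with one of them, and add $i$ subpaths of the others, each raising the rank by one. This gives a connected small diagram of rank $i$ with at most $2l(i+1)$ links. By (1), such a diagram is present with probability $\lesssim M^2\eta^{i+1}$. Take $i$ large. ∎

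### B. Clusters of swaps

Put a midpoint on every link, so that the arcs become the edges of a graph. Given swaps $\boldsymbol\tau=(\tau_1,\dots,\tau_k)$, call their links *roots*. For each $i$, glue together the midpoints of the two links of $\tau_i$. Call the resulting graph $\hat G$.

- A *circuit* is a cycle of $\hat G$ that has at most $4l$ arcs and passes through a glued point.
- A circuit *jumps* at a glued point if it enters and leaves by arcs of different links. A circuit without jumps is a short loop of $G$.
- $D(G,\boldsymbol\tau)\subset G$ consists of the roots and all links on circuits. Each of its components contains a root.

We make three observations.

(O1) Replacing $G$ by $G\tau_i$ does not change $\hat G$.

(O2) Further gluing turns a circuit into an arc-disjoint union of circuits, since it gives a closed trail that repeats only glued points. The same holds for a short loop through a root. In particular, if $\hat G$ has $n$ circuits, then any partial gluing has at most $2^n$.

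(O3) If $G$ is $n$-tame, the number of circuits is bounded in terms of $n$ and $k$. Indeed, each circuit consists of at most $k$ paths between ends of roots.

A *cluster sum of order $k$*, with $k\ge1$ bounded, is a function on $\Omega_l$ of the form
$$S(G)=M^{-k}\sum_{\boldsymbol\tau}\Phi(G,\boldsymbol\tau),$$
where $\Phi$ has the following properties:

- It is a relabelling invariant function of $\boldsymbol\tau$ and $D(G,\boldsymbol\tau)$.
- It vanishes unless $D(G,\boldsymbol\tau)$ is connected as a subgraph of $G$.
- $|\Phi|\lesssim1$ whenever the number of circuits is bounded.

Its *truncation* $\tilde S$ at a constant $n_0$ omits the terms with more than $n_0$ circuits. The next lemma is proved in appendix A.

**Lemma 4.** *Let $\tilde S$ be a truncated cluster sum.*

*(a) If $G,G\sigma\in\Omega_l$, and in both every link lies on a bounded number of short loops, then $|\nabla_\sigma\tilde S(G)|\lesssim\eta$.*

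*(b) If $G,G\sigma\in\Omega_{l+1}$, then $\sum_{\sigma'}|\nabla_{\sigma'}\nabla_\sigma\tilde S(G)|\lesssim M\eta$. The sum is over swaps $\sigma'$ disjoint from $\sigma$ with $G\sigma',G\sigma\sigma'\in\Omega_{l+1}$.*

### C. Power counting

Let $y_H$ be the minimum of $\bar Y_I$ over nonempty subdiagrams $I\subset H$ in which every component contains a cycle. If there is none, put $y_H=\infty$.

**Lemma 5.** *Let $H\subset G\in\Omega_l$ be connected, and consist of the roots of $k$ swaps and a bounded number of circuits. Then $H$ is small, and*
$$M^{-k}\bar Y_H\lesssim M\eta^k.\tag{2}$$
*If $H$ has no short loop, then either $H$ is a path of at most $2l+1$ links, or*
$$M^{-k}\bar Y_H\lesssim M\eta^2\qquad\text{and}\qquad M^{-2k}\bar Y_H^2/y_H\lesssim\eta^2.\tag{3}$$

*Proof.* For $l=1$ the size of $H$ is bounded. For $l>1$, cover $H$ by a bounded number of paths with fewer than $l$ links each. Two of these meet in a subpath or not at all, because $G\in\Omega_l$. Hence $H$ is small.

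Let $s$ be the number of roots minus the number of glued points, so that $1\le s\le k$. The glued diagram $\hat H$ has rank $h=\operatorname{rk}H+s$. For a set $J$ of its arcs, let $|J|$ be half their number, and put
$$e(J)=2l\operatorname{rk}J-|J|,$$
with the rank taken in $\hat H$. Write $e=e(\hat H)$.

Adding a circuit not contained in $J$ raises the rank, and raises $|J|$ by at most $2l$. It therefore does not lower $e(J)$. Adding all roots lowers $e(J)$ by at most $2k$. Hence
$$e\ge e(J)-2k\quad\text{for every }J,\qquad\text{and in particular } e\ge-2k.\tag{4}$$
By (1),
$$M^{-k}\bar Y_H=\Theta\big(M^{1+s-k}\,\eta^h\,b^{-e/2}\big).\tag{5}$$
Since $h\ge s$ and $M^{-1}\le\eta$, this gives (2). If $h=1$, then $H$ is a tree formed by two roots and one circuit, so it is a path of at most $2l+1$ links. If $h\ge2$, we obtain the first part of (3).

For the second part, take $I\subset H$ as in the definition of $y_H$, of rank $i\ge1$ in $H$. Put $e_I=2li-|I|$. We claim that
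$$2e\ge e_I+2l-O(1).\tag{6}$$
For $l\le k$ this follows from (4), since $e(I)\ge e_I$.

For $l>k$, the roots contain no cycle of $I$. Start from the roots and add the circuits one at a time. Let $C$ be the first whose addition completes a cycle $\Gamma$ of $I$, and let $J$ be the union before it. Then $e(J)\ge-2k$ and $\emptyset\ne\Gamma\setminus J\subset C\cap I$, so
$$e(J\cup\Gamma)\ge2l-|C\cap I|-2k.$$
As $H$ has no short loop, $C$ jumps. It therefore contains exactly one arc of some link, and lies outside the cycle space that $I$ has in $H$. Hence
$$e(I\cup C)\ge e_I+2l-|C\setminus I|\ge e_I+|C\cap I|.$$
Adding these two inequalities and using (4) proves (6).

The diagram $I$ is small, since it has at most $\operatorname{rk}H$ components. So (1) gives $1/\bar Y_I\lesssim M^{-1}\eta^{-i}b^{e_I/2}$. With (5) and (6),
$$M^{-2k}\bar Y_H^2/\bar Y_I\lesssim M\eta^{2h-i}b^{-l}=\eta^{2h-i-1}.$$
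The exponent is at least 2, because $h\ge i+1$. ∎

## IV. Diagrammatic evaluation of the output distribution

### A. The master equation

Let $X(G)$ count the $l$-loops. Give each an independent exponential clock of rate one. When a clock rings, carry out steps 2 and 3 on that loop instantaneously. This reproduces stage $l$.

Let $p_C=O(\eta)$ be the probability that one trial on the loop $C$ is rejected. The swap $\tau=(x,x')$ then occurs at rate
$$q(G,\tau)=\frac{\mathbf 1[\tau\text{ is accepted in }G]}{2l(M-1)}\sum_{C\ni x}\ \sum_{j\ge1}p_C^{\,j-1}.$$
The distribution $\nu_t$ at time $t$ obeys $\partial_t\nu_t=\nu_tQ$, where
$$(uQ)(G)=-X(G)u(G)+\sum_{\tau:\,G\tau\in\Omega_l}u(G\tau)\,q(G\tau,\tau).$$

Start from $\nu_0=\mu_l$, and substitute $\nu_t=e^{-tX+S_t}/|\Omega_l|$. We obtain
$$\partial_tS_t=\sum_\tau a_t(G,\tau)\,e^{\nabla_\tau S_t},\qquad S_0=0,\qquad a_t(G,\tau)=q(G\tau,\tau)\,e^{-t\nabla_\tau X}.\tag{7}$$
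Here $a_t=0$ if $G\tau\notin\Omega_l$, and $\nabla_\tau X\ge1$ whenever $a_t\ne0$. Write $a_t=\sum_{j\ge1}a_t^{(j)}$ according to the index $j$ in $q$.

**Lemma 6.** *If $S_1,\dots,S_m$, with $m\ge0$, are cluster sums of orders $k_1,\dots,k_m$, then $\sum_\tau a_t^{(j)}\prod_i\nabla_\tau S_i$ is a cluster sum of order $j+\sum_ik_i$.*

*Proof.* Write $p_C^{j-1}$ as a sum over $j-1$ rejected swaps, and $S_i$ as a sum of terms $\Phi_i(\cdot,\boldsymbol\tau^i)$. Concatenate all these swaps with $\tau$. Each carries a factor $M^{-1}$, up to a factor of at most one. Let $D$ be the diagram of the whole sequence.

By (O1) and (O2), $D$ determines $D(G,\boldsymbol\tau^i)$, $D(G\tau,\boldsymbol\tau^i)$ and all short loops entering $a_t^{(j)}$. It therefore determines the summand. Invariance is clear, and the size bound follows from (O2).

Suppose the summand is nonzero. Then $G\tau$ has a short loop through $x$, so the links of $\tau$ are close in $G$ by Lemma 1. A shortest path between them gives a circuit for $\tau$, so they lie in one component of $D$. Consequently, nodes of $D$ that are joined after applying $\tau$ are also joined before.

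In $G\tau$, each rejected swap has its first link on a short loop through $x$, and its second link close to its first. Both therefore lie in the component of $\tau$.

Finally, $\nabla_\tau\Phi_i\ne0$. So one of $D(G,\boldsymbol\tau^i)$ and $D(G\tau,\boldsymbol\tau^i)$ is connected. As the two differ, one of them contains a link of $\tau$. Thus the roots of $\boldsymbol\tau^i$ also lie in the component of $\tau$, and $D$ is connected. ∎

### B. An approximate solution

**Proposition 7.** *There is a sum $\tilde S$ of boundedly many truncated cluster sums with the following property. The output of stage $l$, started from $\mu_l$, is within total variation distance $\lesssim M^{-2}$ of the distribution on $\Omega_{l+1}$ proportional to $e^{\tilde S}$.*

*Proof.* Give $a^{(j)}$ degree $j$ and $S^{(k)}$ degree $k$. Define $S_t^{(k)}$ recursively, by setting $S^{(k)}_0=0$ and equating terms of degree $k$ in (7). The right side involves only lower degrees of $S$. By Lemma 6, $S_t^{(k)}$ and its time derivative are cluster sums of order $k$, uniformly for $t\le t_0=3\log M$.

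Choose constants in the following order.

- Put $k_0=\lceil4/\varepsilon\rceil$, so that $M\eta^{k_0}\le M^{-3}$.
- Take $n$ from Lemma 3 with $A=2k_0+5$. From now on *tame* means $n$-tame.
- Take $n'\ge n$ such that one swap of a tame configuration is $n'$-tame. This is possible because a path splits at the new links into at most three old paths.
- By (O3), take $n_0$ such that $n'$-tame configurations have at most $n_0$ circuits for any $k\le k_0$ swaps.

Let $S_t=\sum_{k\le k_0}S_t^{(k)}$, and let $\tilde S_t$ be its truncation at $n_0$. Let $\mathcal G\subset\Omega_l$ consist of the configurations in which each link lies on at most $n'$ short loops. This set contains the tame configurations, and is closed under swaps that create no short loop. Put
$$u_t=\mathbf 1_{\mathcal G}\,e^{-tX+\tilde S_t}/|\Omega_l|.$$
By Lemmas 1, 2 and 4(a), $u_t$ is spread after normalisation. Also
$$\partial_tu_t-u_tQ=u_tR_t,\qquad R_t=\partial_t\tilde S_t-\sum_{\tau:\,G\tau\in\mathcal G}a_t\,e^{\nabla_\tau\tilde S_t}.$$

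On $\mathcal G$ we have the crude bound $|R_t|\lesssim M^{k_0}$. Configurations that are not tame therefore contribute $\lesssim M^{-3}$ to the mean of $|R_t|$.

For tame $G$, neither the truncation nor the restriction to $\mathcal G$ has any effect on $R_t$. Expand $a_t$ and the exponential. We have $|\nabla_\tau S_t|\lesssim\eta$ and $\sum_\tau a_t^{(j)}\le O(M)\,O(\eta)^{j-1}$. Hence the terms with $j>k_0$, or with more than $k_0$ factors $\nabla_\tau S_t$, total $\lesssim M\eta^{k_0}$.

Among the other terms, those of degree at most $k_0$ cancel $\partial_tS_t$. What remains is a bounded number of cluster sums of order above $k_0$. By (O3), (1) and (2), their mean absolute value on tame configurations is $\lesssim M\eta^{k_0}$.

Altogether $\|\partial_tu_t-u_tQ\|_1\le M^{-2}\|u_t\|_1$. Moreover $\|u_0-\nu_0\|_1\le M^{-A}$, since $\mu_l$ is spread. The evolution generated by $Q$ contracts the $\ell^1$ norm, so
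$$\|u_t-\nu_t\|_1\le M^{-A}+M^{-2}\int_0^t\big(1+\|u_s-\nu_s\|_1\big)\,ds.$$
This gives $\|u_{t_0}-\nu_{t_0}\|_1\lesssim M^{-2}$.

Initially there are $O(\Lambda)$ loops of length $l$ on average, and each survives to time $t_0$ with probability at most $M^{-3}$. So the stage has ended by then, except with probability $O(M^{-2})$. Take $\tilde S=\tilde S_{t_0}$. ∎

## V. Fluctuations of the bias

For $0\le\theta\le1$, let $\rho_\theta\propto e^{\theta\tilde S}$ on $\Omega_{l+1}$. This distribution is relabelling invariant. By Lemma 4(a), one swap within $\Omega_{l+1}$ changes it by a factor $1+o(1)$, and by Lemma 2 it is spread. Expectations in this section refer to $\rho_\theta$, uniformly in $\theta$.

Appendix B proves the following Poincaré inequality.

**Lemma 8.** *Let $W$ be a set of at most $M/2$ links of some configuration in $\Omega_{l+1}$. For every function $f$,*
$$\operatorname{Var}(f\mid W\subset G)\le\frac{O(1)}M\,E\Big[\sum_\tau(\nabla_\tau f)^2\ \Big|\ W\subset G\Big],$$
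*where the sum is over swaps that move no link of $W$ and have $G\tau\in\Omega_{l+1}$.*

### A. Small trees do not contribute

In a second moment calculation, two copies of $H$ that share one link contribute about $\bar Y_H^2/M$. This is too large for our purpose. We remove such terms by applying Lemma 8 repeatedly. Iterating functional inequalities is a familiar device [11]. Here each iteration is preceded by conditioning on a tree, which by symmetry does not change the mean.

**Lemma 9.** *Let $H$ be a connected small diagram with no short loop. Then*
$$\operatorname{Var}Y_H\lesssim\Delta:=\bar Y_H^2\Big(\frac{M^\varepsilon}{M\Lambda}+\frac1{y_H}\Big).$$

*Proof.* Put $r=\lfloor\varepsilon\log_bM\rfloor$.

*Overlapping pairs.* Two embeddings of $H$ overlap in a subdiagram $I$ of the first copy, possibly with isolated nodes. At a shared node we have $(c)_{i+i'-j}(c)_j\le(c)_i(c)_{i'}$, and likewise for $d$. So the expected number of pairs that overlap in a prescribed way is at most $2\bar Y_H^2/\bar Y_I$.

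As $H$ is small, there are $\lesssim1$ choices for each component of $I$ and for its position in the second copy. At most $\operatorname{rk}H$ components contain cycles, and together they have weight at least $y_H$. A tree component with $j$ links has weight $\Theta(Mb^{j/2})$, so the sum over additional tree components is geometric. Therefore:

(P1) The expected number of overlapping pairs is $\lesssim\bar Y_H^2(1/M+1/y_H)\le M\Delta$.

(P2) The expected number of overlapping pairs whose overlap is not a tree with at most $2l-2r$ links is $\lesssim\Delta$.

*Rooted counts.* Let $T\subset H$ be empty, or a tree with between $1$ and $2l-2r$ links. Every $G\in\Omega_{l+1}$ contains exactly $\bar Y_T$ embeddings $\iota$ of $T$. Let $Y_\iota$ count the extensions of $\iota$ to $H$, and put
$$m_T=\frac{EY_H}{\bar Y_T},\qquad V_T=E\sum_\iota(Y_\iota-m_T)^2.$$
Thus $V_\emptyset=\operatorname{Var}Y_H$.

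Let $B$ consist of $\iota(T)$ and all paths of at most $r$ links starting in it. It is a tree, because $|T|+2r\le2l$, and it has $o(M)$ links. All possible pairs $(\iota,B)$ are related by relabellings. Hence the conditional mean of $Y_\iota$ given $B$ is exactly $m_T$, and Lemma 8 with $W=B$ gives
$$V_T\le\frac{O(1)}M\,E\sum_\iota\sum_{\tau}(\nabla_\tau Y_\iota)^2,\tag{8}$$
where $\tau$ moves no link of $B$.

*The effect of one swap.* For a link $g$ of $H$ outside $T$, let $T_g$ be $T$ together with a shortest path from $T$ that ends with $g$. If $T$ is empty, let $T_g=g$.

If $T$ is nonempty and this path has at most $r$ links, then $g$ is always mapped into $B$, and we discard it. Call a remaining $g$ *near* if $|T_g|\le2l-2r$, and *far* otherwise. For near $g$, $T_g$ is a tree. We use the following counts of extensions of $\iota$:

- $Y^{g,x}$ counts extensions to $H$ that map $g$ to the link $x$.
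- $Y^{x,x'}$ counts extensions to $H$ that use both $x$ and $x'$.
- For near $g$, $U^{g,x}$ counts extensions to $T_g$ that map $g$ to $x$.
- For near $g$, $U^{g,x,x'}$ counts extensions to $T_g$ that use both $x$ and $x'$ and map $g$ to one of them.

For $\tau=(x,x')$ in (8), extensions that avoid both links are unaffected, so
$$\nabla_\tau Y_\iota=\nabla_\tau\Big[\sum_g\big(Y^{g,x}+Y^{g,x'}\big)-Y^{x,x'}\Big].$$
For near $g$ we also have
$$\nabla_\tau\big[U^{g,x}+U^{g,x'}-U^{g,x,x'}\big]=0.$$
For empty $T$ the bracket equals 2. Otherwise it counts embeddings of $T_g$ without its last link and leaf, avoiding $x$ and $x'$, together with an arc of $x$ or $x'$ by which the last link leaves. This description is the same in $G$ and $G\tau$.

Subtract $m_{T_g}$ times the second identity from the first, for each near $g$. Insert the result in (8) and apply Cauchy–Schwarz. Terms evaluated at $G\tau$ are bounded by those at $G$, since $\rho_\theta(G)\le2\rho_\theta(G\tau)$. We obtain
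$$\begin{aligned}V_T\lesssim E\sum_\iota\Big[&\sum_{g\text{ near}}\sum_x\big(Y^{g,x}-m_{T_g}U^{g,x}\big)^2+\sum_{g\text{ far}}\sum_x(Y^{g,x})^2\\&+\frac1M\sum_{x\ne x'}(Y^{x,x'})^2+\frac1M\sum_{g\text{ near}}m_{T_g}^2\sum_{x\ne x'}(U^{g,x,x'})^2\Big].\end{aligned}$$

The second term counts pairs that agree on $T$ and on a far link, so it is $\lesssim\Delta$ by (P2). The third is $\lesssim\Delta$ by (P1).

All counts are at most $M^{O(1)}$, and $\Delta\ge M^{-O(1)}$. Apply Lemma 3 afresh, with a large enough exponent. At a cost of at most $\Delta$, we may then assume in the other two terms that every $U^{g,x}$ is bounded.

The fourth term is then $\lesssim\max_g m_{T_g}^2\bar Y_{T_g}/M\lesssim\bar Y_H^2/M^2\le\Delta$. In the first term, $Y^{g,x}-m_{T_g}U^{g,x}$ is a sum of boundedly many differences $Y_{\iota'}-m_{T_g}$, over embeddings $\iota'$ of $T_g$. Each $\iota'$ occurs for one pair $(\iota,x)$. Hence
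$$V_T\lesssim\Delta+\sum_{g\text{ near}}V_{T_g}.$$

After the first step, each use of this recursion adds more than $r$ links to $T$. It therefore ends after at most $2+2l/r=O(1)$ steps, and $V_\emptyset\lesssim\Delta$. ∎

### B. Proof of Theorem 1

We first express $\tilde S$ through diagram counts. Take one of its cluster sums, and fix $\boldsymbol\tau$. Let $\mathcal D$ be the family of link sets that consist of the roots and some of the circuits of a tame $G\in\Omega_{l+1}$. Each member contains a bounded number of others.

Define $\phi(H)=\Phi(G,\boldsymbol\tau)$ if $H=D(G,\boldsymbol\tau)$ for such a $G$, and $\phi(H)=0$ otherwise. Möbius inversion in $\mathcal D$ gives coefficients $|\gamma(H)|\lesssim1$ with
$$\phi(H)=\sum_{H'\in\mathcal D,\ H'\subset H}\gamma(H').$$
If $H$ is disconnected, so is every member below it, because all members contain the roots. Thus $\gamma$ vanishes on disconnected members. For tame $G$, the members contained in $G$ are exactly those contained in $D(G,\boldsymbol\tau)$.

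Now sum over $\boldsymbol\tau$ and collect isomorphic terms, using invariance. On tame configurations in $\Omega_{l+1}$, $\tilde S$ agrees with a sum $F$ of $\lesssim1$ terms $\gamma_HM^{-k}Y_H$. Here $|\gamma_H|\lesssim1$, and each $H$ is as in Lemma 5, with no short loop.

Paths of at most $2l+1$ links have constant counts on $\Omega_{l+1}$. For every other term, Lemma 9 and (3) give
$$\operatorname{Var}(M^{-k}Y_H)\lesssim\frac{M^\varepsilon(M\eta^2)^2}{M\Lambda}+\eta^2=M^\varepsilon\eta^3+\eta^2\le2\eta^2.$$
So $\operatorname{Var}F\lesssim\eta^2$. Since $|\tilde S|\lesssim M^{k_0}$ and $|EF|\lesssim M$, the choice of $A$ gives
$$\operatorname{Var}\tilde S\le E(\tilde S-EF)^2\lesssim\operatorname{Var}F+M^{2k_0-A}\lesssim\eta^2.$$

The relative entropy of $\rho_1$ with respect to $\rho_0=\mu_{l+1}$ equals $\int_0^1\theta\operatorname{Var}_{\rho_\theta}(\tilde S)\,d\theta$. By Pinsker's inequality and Proposition 7, stage $l$ therefore maps $\mu_l$ to within distance $\lesssim b^l/M$ of $\mu_{l+1}$. Later stages cannot increase total variation distance. Summing over $l<\ell$ proves the theorem. ∎

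## VI. The polynomial error probability

We now prove Theorem 2. As $\ell$ is fixed, $Z=O(M)$, and one swap changes $Z$ by $O(1)$.

Consider stage $l$. For all but $O(Z)$ links $x$, the ball of radius $3l+1$ about the bit of $x$ is a tree. Such a link has exactly $b^l$ partners $x'$ for which the swap puts $x$ on an $l$-loop. Each of these swaps creates exactly one short loop and destroys none, so it has $a_t=e^{-t}(1+O(1/M))/(2lM)$. Every other link $x$ contributes $O(e^{-t}/M)$ to $\sum_\tau a_t$. With $\lambda_l=b^l/2l$, we get
$$\sum_\tau a_t(G,\tau)=e^{-t}\Big(\lambda_l+O\Big(\frac{1+Z}M\Big)\Big).$$

Suppose the input of the stage lies between $\kappa\,e^{\pm K_0(1+Z)/M}$, where $K_0$ is a constant and $\kappa$ does not depend on $G$. Put
$$u_t^\pm=\kappa\exp\Big(-tX+\lambda_l(1-e^{-t})\pm K_t\frac{1+Z}M\Big),\qquad \frac{dK_t}{dt}=K'e^{-t}(1+K_t).$$
The function $K_t$ is bounded, and for large $M$
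$$\frac{\partial_tu_t^\pm-u_t^\pm Q}{u_t^\pm}=e^{-t}(1+K_t)\,\frac{1+Z}M\,\big(\pm K'+O(1)\big),$$
where the $O(1)$ term does not depend on $K'$. For large $K'$ the right side has sign $\pm$. The evolution preserves order, so $u_t^-\le\nu_t\le u_t^+$ for all $t$.

Let $t\to\infty$, and use induction on the stages. This gives $\pi_\ell=\kappa'e^{O((1+Z)/M)}$ on $\Omega_\ell$, with $\kappa'$ independent of $G$.

A union of loops has at least as many links as nodes. By Lemma 2 and (1), every moment of $Z$ under $\mu_\ell$ is therefore bounded. Normalisation now gives $\kappa'=(1+O(1/M))/|\Omega_\ell|$, which is the first claim.

For the second claim, split according to whether $Z\le\sqrt N$. The contrary event has $\mu_\ell$-probability $O(N^{-A})$, and $\pi_\ell/\mu_\ell$ is bounded. ∎

## VII. Summary

For fixed degrees, removing short loops by random swaps gives an asymptotically uniform code whenever $b^\ell\le N^{1-\varepsilon}$. No reweighting or further mixing is needed. Every property that holds with high probability in the uniform ensemble therefore holds for the generated codes, and conversely. For fixed $\ell$ the agreement extends to polynomially rare events, so a polynomial error probability carries over with its prefactor.

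We have not treated the range $b^\ell\ge N^{1-o(1)}$, rare events for growing $\ell$, or other rules for ordering the loops and accepting the swaps.

## Appendix A: Proof of Lemma 4

Write $\tilde\Phi$ for the truncated summand. Since $|\tilde\Phi|\lesssim1$, it suffices to count the terms that change.

**(a)** We show that $\lesssim M^k\eta$ sequences $\boldsymbol\tau$ have $\tilde\Phi(G,\boldsymbol\tau)\ne\tilde\Phi(G\sigma,\boldsymbol\tau)$. By symmetry assume $\tilde\Phi(G,\boldsymbol\tau)\ne0$. Then $D(G,\boldsymbol\tau)$ is connected and has at most $n_0$ circuits. Also, a link of $\sigma$ is a root, or lies on a circuit of $G$ or of $G\sigma$.

Fix which of the $2k$ entries of $\boldsymbol\tau$ coincide. We reveal $\boldsymbol\tau$ in steps, and multiply the numbers of choices.

Begin with a root in $\sigma$ if there is one. Otherwise begin with a circuit through a link of $\sigma$; in that case the roots are the same links in $G$ and $G\sigma$. With each circuit we reveal the roots on it. Then reveal the remaining roots and circuits of $G$, in an order in which each meets a node already known. Connectedness makes this possible.

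The number of steps is bounded. At each step there are $\lesssim1$ choices for the known node and for the names and positions of roots. A root at a known node also has $\lesssim1$ choices.

Call a jump *fresh* if its two roots are not joined by a chain of jumps revealed earlier. The jumps of one circuit occur at different glued points, so there are at most $k$ fresh jumps in total. There are three kinds of circuit.

1. *It has $j\ge1$ fresh jumps.* Specify its turns at the nodes, in $O(\Lambda)$ ways. Specify the destinations of all fresh jumps but one, in $O(M^{j-1})$ ways. Walking in both directions from the known node to the omitted jump recovers the circuit. This gives $\lesssim M^j\eta$ choices.
2. *It has no jump.* It is a short loop through a known node, so there are boundedly many choices.
3. *It has jumps, none of them fresh.* It is a circuit of $G$ glued along the earlier jumps. By (O2) there are at most $2^{n_0}$ choices.

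If the first kind occurs, the product is $\lesssim M^k\eta$. Otherwise it is $\lesssim1\le M^k\eta$.

**(b)** We first note the following. Given $G_0\in\Omega_{l+1}$, a gluing and a constant $n$, there are $\lesssim M$ *exceptional* swaps $\sigma'$, such that for every other swap one of two things holds:

- $G_0$ and $G_0\sigma'$ both have more than $n$ circuits; or
- they have the same roots and circuits.

Indeed, fix $n+1$ circuits of $G_0$, or all of them if there are fewer. Declare exceptional the $\lesssim M$ swaps that move a root or a link on these circuits. This suffices if there are more than $n$ circuits.

Otherwise, also declare exceptional any further swap that creates a circuit. Follow this circuit in both directions from a glued point to the first arcs of the swapped links. These arcs belong to different links of $G_0$, as otherwise that link would lie on a circuit of $G_0$. The two walks thus determine both links, which leaves $\lesssim\Lambda$ such swaps.

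Now suppose $\nabla_{\sigma'}\nabla_\sigma\tilde\Phi\ne0$. Then $\sigma$ changes $\tilde\Phi$ at $G$ or at $G\sigma'$. Run the procedure of (a) for that pair, with $\sigma'$ initially unknown. Each configuration involved is $G_0$ or $G_0\sigma'$, with $G_0\in\{G,G\sigma\}$, and circuits of the second kind do not occur. Reveal $\sigma'$ at the first of the following moments.

- A walk of the first kind, or a root, runs into a link moved by $\sigma'$. This locates one link of $\sigma'$, and leaves $M$ choices for the other.
- At a step of the third kind, $\sigma'$ is exceptional for $G_0$, the gluing along the earlier jumps, and $n=2^{n_0}$.
- All of $\boldsymbol\tau$ is known. Since $\sigma'$ changes $\tilde\Phi$ at $G$ or at $G\sigma$, it is then exceptional for the full gluing with $n=n_0$.

In each case there are $\lesssim M$ choices. Before that moment, every step can be carried out in the known configuration $G_0$. After it, the procedure runs as in (a). So there are $\lesssim M\cdot M^k\eta$ pairs $(\sigma',\boldsymbol\tau)$. ∎

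## Appendix B: Proof of Lemma 8

Here swaps are unordered, and we write them as transpositions. Call a swap *allowed* if it occurs in the sum in Lemma 8. Call the $M'\ge M/2$ links outside $W$ *free*. Let $\rho$ be $\rho_\theta$ conditioned on $W\subset G$.

**Allowed swaps connect the state space.** Let $G(x)\ne G'(x)$, and put $y=G^{-1}(G'(x))$. Then $G(xy)$ differs from $G'$ in fewer links than $G$ does, but it may contain short loops.

Choose free links $u,v$ that are close neither to each other nor to $x,y$, in both $G$ and $G'$. Put $\omega=(xu)(yv)$. By Lemma 1, all steps in
$$G\to G(xu)\to G\omega\to G\omega(uv)=G(xy)\omega,\qquad G'\to G'(xu)\to G'\omega$$
are allowed, since every new link contains an arc of $u$ or $v$. The two end points differ in as many links as $G(xy)$ and $G'$. Induction on this number proves the claim.

**The spectral gap.** We use the Bochner method of Boudou, Caputo, Dai Pra and Posta [12]. Perform each allowed swap at rate $\sqrt{\rho(G\tau)/\rho(G)}=1+o(1)$. This chain is reversible. Let $\mathcal L$ be its generator and $\mathcal E(f)=-E[f\mathcal Lf]$, so that
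$$\mathcal E(f)=\big(\tfrac12+o(1)\big)E\sum_\tau(\nabla_\tau f)^2,\qquad E(\mathcal Lf)^2=\sum_{G}\sum_{\tau,\sigma\text{ allowed}}\sqrt{\rho(G\tau)\rho(G\sigma)}\ \nabla_\tau f\,\nabla_\sigma f.$$

Consider an error term
$$\sum_G\rho(G)\sum_{\tau,\sigma}w_G(\tau,\sigma)\,|\nabla_\tau f\,\nabla_\sigma f|,$$
where $w_G\ge0$ is symmetric and $\sum_\sigma w_G(\tau,\sigma)=o(M)$ uniformly. Such a term is $o(M)\mathcal E(f)$, and we call it negligible. The terms with $\tau=\sigma$ are nonnegative. The others are of three types.

*Disjoint swaps with $G\tau\sigma\notin\Omega_{l+1}$.* A short loop of $G\tau\sigma$ uses links of both swaps. Follow it in both directions from a link of $\tau$ to the first arcs of the links of $\sigma$. These arcs lie on different links of $G\tau$, because $G\tau$ has no short loop. Given $\tau$, there are thus $\lesssim\Lambda$ choices of $\sigma$, and these terms are negligible.

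*Disjoint swaps with $G\tau\sigma\in\Omega_{l+1}$.* Over the four corners $G,G\tau,G\sigma,G\tau\sigma$, the products $\nabla_\tau f\,\nabla_\sigma f$ sum to $(\nabla_\tau\nabla_\sigma f)^2\ge0$. Their weights take two values, with ratio $\exp(\frac\theta2\nabla_\tau\nabla_\sigma\tilde S)$. Replacing each weight by the smaller value causes a negligible error, by Lemma 4(b).

*Swaps that share one link.* They lie in a triple of free links. Call the triple *complete* if all six permutations of it give configurations in $\Omega_{l+1}$.

For allowed $\tau$, any free third link $u$ that is close to neither link of $\tau$ gives a complete triple. Indeed, Lemma 1 excludes short loops through new links that contain an arc of $u$. The remaining links are all in $G$ or all in $G\tau$. So each allowed $\tau$ lies in $O(\Lambda)$ incomplete triples, and their terms are negligible.

For a complete triple, the weights agree up to a factor $1+o(1)$, so we may make them equal with a negligible error. The six configurations form the graph $K_{3,3}$, whose Laplacian has gap 3. Summing over these configurations and the three swaps,
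$$\sum_G\sum_{\tau\ne\sigma}\nabla_\tau f\,\nabla_\sigma f=\sum_G\Big(\sum_\tau\nabla_\tau f\Big)^2-\sum_G\sum_\tau(\nabla_\tau f)^2\ \ge\ \frac12\sum_G\sum_\tau(\nabla_\tau f)^2.$$

Each allowed swap lies in $M'-O(\Lambda)$ complete triples. Adding all contributions gives $E(\mathcal Lf)^2\ge(M'-o(M))\,\mathcal E(f)$. Every nonzero eigenvalue of $-\mathcal L$ is therefore at least $M/3$. As the state space is connected, $\operatorname{Var}_\rho f\le3\,\mathcal E(f)/M$. ∎
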